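# Power Flow with Mixed R/X Ratios: Two Regular Components, No Continuous Solution, and an Exact Subtree Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voltage stability region of an AC network is usually defined as the set of states reachable from no load without meeting a singular Jacobian. It is meant to single out the operable power flow solution. We show that it almost never does. For connected networks of constant-power buses, radial or meshed, single-phase or multiphase, the regular states form exactly two connected components if and only if no rotation of the bus phases makes the admittance matrix real. On a radial feeder, this condition says that two lines differ in their R/X ratios. The stability region then consists of all states with positive Jacobian determinant. It contains dynamically unstable states and, on a feeder with $n$ load buses, $2^{n-1}$ solutions for a single load vector. No other definition avoids the difficulty: on every such network, a power flow solution cannot be chosen continuously over the solvable injections. Consequently, no convex objective makes the conic or semidefinite relaxation exact at all of them. For radial feeders, we then show that the smaller subtree voltage stability region is contractible and is characterized by monotone voltage responses. Although it is defined through a path and exponentially many determinants, membership can be decided exactly in $O(n^2)$ operations.

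## 1 Introduction

The power flow equations have many solutions, and most analyses of a power network presuppose that one of them is the operable one. The standard way to identify it is by continuation. One starts at no load and varies the injections while the Jacobian stays nonsingular. The states reached in this way form the *voltage stability region* $\mathcal R_{\rm vs}$ [1–3]. On a two-bus system, it is the upper half of the nose curve.

On radial networks with a uniform resistance-to-reactance ratio, there is indeed a distinguished solution. Dvijotham, Mallada and Simpson-Porco [4] show that a high-voltage solution exists whenever any solution does, that it depends continuously on the injections, and that a convex relaxation finds it. They ask for extensions to weaker assumptions and to meshed networks.

Real networks combine transformers, overhead lines and cables, so their ratios are not uniform. Aolaritei et al. [2] allow arbitrary ratios and derive an $M$-matrix property of the reduced Jacobian in $\mathcal R_{\rm vs}$ under nonnegative flows. Dai [3] observed that their argument needs the flow condition along a whole continuation path. To certify exactness of the conic relaxation region by region, Dai introduced the *subtree voltage stability region* $\mathcal R_{\rm svs}\subseteq\mathcal R_{\rm vs}$, in which every subtree stays regular along a common path. This raises three questions:

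- Which states does $\mathcal R_{\rm vs}$ contain when the ratios differ?
- Does some notion of an operable solution extend continuously to all solvable injections?
- Can membership in $\mathcal R_{\rm svs}$ be decided exactly and efficiently?

Earlier work shows that the geometry can be complicated. Araposthatis et al. [5] study the topology of stable states with fixed voltage magnitudes, and Hiskens and Davy [6] compute intricate singular boundaries in examples. Dymarsky and Turitsyn [7] show that a three-bus feeder with different ratios has a nonconvex solvability set. Nguyen and Turitsyn exhibit multistability under reverse flows [8] and discuss oscillatory instability ahead of the static limit [9]. Current-based conditions [10, 11] are sufficient for regularity, and also for membership in $\mathcal R_{\rm svs}$ [3, Prop. 3.5]. Outside power systems, passing between solutions without meeting a singularity is familiar from cuspidal robots [12] and real monodromy [13]. These results do not determine the components of the regular set of a general network.

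This paper answers the three questions.

1. We prove a dichotomy (Theorem 3.5). The regular set has exactly two components if and only if the network is *mixed*, meaning that no rotation of the bus phases makes its admittance matrix real. For a mixed network, $\mathcal R_{\rm vs}$ is the entire set on which the Jacobian determinant is positive.
2. We prove that no mixed network has a continuous power flow solution on its solvable injections (Theorem 4.2). Thus the theory of [4] extends to no mixed network, and every convex objective makes the standard relaxations fail at some solvable injection (Corollary 4.3).
3. We characterize $\mathcal R_{\rm svs}$ pointwise and give an exact $O(n^2)$ membership test (Theorem 5.2). The two regions coincide if and only if the ratio is uniform (Theorem 5.3).

Section 2 sets up the model. Section 3 proves the dichotomy, and Section 4 derives its consequences. Section 5 treats the subtree region, and Section 6 concludes. Three supporting proofs are in the appendix.

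## 2 Problem Formulation

### 2.1 Notations

We write $\mathbf j=\sqrt{-1}$ and $\mathbb C_*=\mathbb C\setminus\{0\}$. A bar denotes entrywise conjugation. The submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $A[\mathcal I,\mathcal J]$, and $A[\mathcal I]=A[\mathcal I,\mathcal I]$. The graph of a matrix is given by its nonzero off-diagonal entries. The determinant of a real-linear map of $\mathbb C^n$ is taken on $\mathbb R^{2n}$.

We use two standard facts from real algebraic geometry [14].

- **(G1)** Removing a semialgebraic set of dimension at most $m-2$ from a connected open subset of $\mathbb R^m$ leaves a dense, path-connected subset.
- **(G2)** The common real zeros of two coprime complex polynomials in $m$ variables form a set of dimension at most $m-2$.

### 2.2 Power Flow Equations

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, index the constant-power buses. In a multiphase network with wye-connected loads, each index is one phase of one bus. The injected currents are $I=YV-b$, where $Y$ is the admittance matrix on $\mathcal N$ and $b$ accounts for the fixed slack phasors.

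**Assumption 2.1.** The matrix $Y$ is complex symmetric, its graph is connected, and $\operatorname{Re}(e^{\mathbf j\phi}Y)$ is positive definite for some $\phi$. The no-load state $V^0=Y^{-1}b$ lies in $\mathbb C_*^n$.

This assumption holds throughout. The definiteness condition holds with $\phi=\pi/4$ for series lines with nonnegative resistance and reactance. It holds with $\phi=0$ for lines with positive definite resistance matrices and passive shunts. It implies that all principal minors of $Y$ and of $Z:=Y^{-1}$ are nonzero.

For injections $s=p+\mathbf jq$, the power flow equations are

$$\sigma(V)=\bar s,\qquad \sigma_i(V):=\bar V_i\,(YV-b)_i. \tag{1}$$

For $V\in\mathbb C_*^n$, put $d_i(V):=I_i/\bar V_i$. For any $d\in\mathbb C^n$, with $D=\operatorname{diag}(d)$, define

$$L_d\,\xi:=Y\xi+D\bar\xi,\qquad F(d):=\det L_d=\det\begin{bmatrix}Y&D\\ \bar D&\bar Y\end{bmatrix}. \tag{2}$$

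Differentiating (1) gives $\mathrm D\sigma(V)=\operatorname{diag}(\bar V)L_{d(V)}$, so

$$\det \mathrm D\sigma(V)=F(d(V))\prod_i|V_i|^2 .$$

**Definition 2.2 (Voltage stability region).** Let $\mathcal R_\pm:=\{V\in\mathbb C_*^n:\pm F(d(V))>0\}$. The regular set is $\mathcal R:=\mathcal R_+\cup\mathcal R_-$, and $\mathcal R_{\rm vs}$ is its connected component containing $V^0$.

Since $F(0)=|\det Y|^2$, we have $\mathcal R_{\rm vs}\subseteq\mathcal R_+$.

**Definition 2.3 (Aligned and mixed networks).** A symmetric matrix is *aligned* if it equals $UH_rU$ with $H_r$ real and $U$ diagonal and unitary. A network is aligned if $Y$, or equivalently $Z$, is aligned. Otherwise it is *mixed*.

**Lemma 2.4 (Cycle criterion).** A symmetric matrix $H$ with nonzero diagonal is aligned if and only if

$$\frac{H_{il}^2}{H_{ii}H_{ll}}\in\mathbb R\qquad\text{and}\qquad \frac{H_{i_1i_2}H_{i_2i_3}\cdots H_{i_mi_1}}{H_{i_1i_1}\cdots H_{i_mi_m}}\in\mathbb R$$

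for every edge $\{i,l\}$ and every chordless cycle $(i_1,\dots,i_m)$ of its graph.

*Proof.* Both ratios, and the property of being aligned, are invariant under $H\mapsto\Lambda H\Lambda$ for invertible diagonal $\Lambda$. This gives necessity. For sufficiency, normalize the diagonal to one. Each entry is then real or imaginary, and each chordless cycle has an even number of imaginary edges. Splitting along chords extends this parity to all cycles, so the imaginary edges form a cut. Multiplying the rows and columns on one side of the cut by $\mathbf j$ makes the matrix real. ∎

A single line with $Y_{il}^2/(Y_{ii}Y_{ll})\notin\mathbb R$ therefore makes a network mixed. On a given graph, almost every choice of line impedances does so.

### 2.3 Radial Feeders

A *feeder* is a single-phase tree without shunts, rooted at a slack bus $0$ that has one child. A general radial network splits into independent feeders. Bus $j$ has parent $\pi(j)<j$, and the line into it has impedance $z_j=r_j+\mathbf jx_j\ne0$ with $r_j,x_j\ge0$. Write

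$$y_j:=1/z_j,\qquad u_j:=|V_j|^2,\qquad t_j:=V_j/V_{\pi(j)}.$$

**Lemma 2.5.** A feeder is aligned if and only if all its lines have the same ratio $r_j:x_j$.

*Proof.* A common ratio makes $Y$ a scalar multiple of a real matrix. Conversely, let $Y=UY_rU$. We show from the leaves upward that $y_j\in\mathbb RU_j^2$. For a child $c$ of $j$, we have $y_c\in\mathbb RU_c^2$ by induction and $y_c=-Y_{jc}\in\mathbb RU_jU_c$. Hence $U_c=\pm U_j$, and $y_j=Y_{jj}-\sum_cy_c\in\mathbb RU_j^2$. All $U_j^2$ are equal, so all $y_j$ have the same argument. ∎

The states $V\in\mathbb C_*^n$ parametrize the DistFlow solutions with positive voltages, and the two Jacobians are singular at the same points [3, App. A.2]. Thus Definition 2.2 agrees with [2, 3].

A connected subtree $\kappa$ with at least two buses has a root $s_\kappa$ and a set $\mathcal N_\kappa$ of other buses. Regard it as a network with slack bus $s_\kappa$ and the same phasors, so that the flows on omitted lines become fixed injections. Let $F_\kappa$ be its determinant (2).

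**Definition 2.6 (Subtree voltage stability region [3]).** The region $\mathcal R_{\rm svs}$ is the component of $\{V\in\mathbb C_*^n:F_\kappa\ne0\text{ for all }\kappa\}$ that contains $V^0$.

## 3 Components of the Regular Set

We first show that $d$ is a global coordinate on $\mathcal R$. In this coordinate, the singular set meets almost every plane of one variable $d_k$ in a circle or a line. We then show that, in a mixed network, the exceptional planes are too few to separate the space.

### 3.1 Global Coordinates

**Lemma 3.1.** The map $V\mapsto d(V)$ is a homeomorphism from $\mathcal R$ onto $\{F\ne0\}\setminus\mathcal E$, where $\mathcal E$ is semialgebraic of dimension at most $2n-2$.

*Proof.* The definition of $d$ reads $L_{-d}V=b$. Since $L_d(\mathbf j\xi)=\mathbf jL_{-d}\xi$, we have $F(-d)=F(d)$. Hence $d\mapsto L_{-d}^{-1}b$ is continuous on $\{F\ne0\}$. It inverts $V\mapsto d(V)$ outside the set $\mathcal E$ on which some entry of $V=L_{-d}^{-1}b$ vanishes.

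Suppose these entries are indexed by $\mathcal A\ne\varnothing$. Then $\mathcal A\neq\mathcal N$, because $b\ne0$, and

$$Y[\mathcal A,\mathcal A^c]\,V_{\mathcal A^c}=b_{\mathcal A}.$$

The matrix on the left is nonzero by connectedness. Thus $V_{\mathcal A^c}$ ranges over a set of real dimension at most $2(n-|\mathcal A|-1)$. It determines $d_{\mathcal A^c}$ rationally, and $d_{\mathcal A}$ adds $2|\mathcal A|$ dimensions. ∎

These coordinates also produce regular states close to any prescribed set of short circuits.

**Lemma 3.2.** For every $\mathcal A\subseteq\mathcal N$, there is a sequence of regular states along which $\operatorname{sign}F=(-1)^{|\mathcal A|}$ and

$$V_{\mathcal A}\to0,\qquad\sigma(V)\to0,\qquad |d_i|\to\infty\ \ (i\in\mathcal A),\qquad 0\ne d_i\to0\ \ (i\notin\mathcal A).$$

*Proof.* Take $d=T\mathbf 1_{\mathcal A}$ with $T\to\infty$. Eliminating the invertible block $Y[\mathcal A^c]$ from $L_{\pm d}$ leaves $\xi\mapsto S\xi\pm T\bar\xi$, with $S$ fixed. Conjugation has determinant $-1$ on $\mathbb C$, which gives the sign of $F$. It also follows that $V=L_{-d}^{-1}b$ is bounded and $V_{\mathcal A}=O(1/T)$. The currents $YV-b$ are bounded and vanish outside $\mathcal A$, so $\sigma(V)\to0$. An arbitrarily small perturbation moves $d$ into $\mathbb C_*^n\setminus\mathcal E$. ∎

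### 3.2 Elimination to One Bus

Fix $k\in\mathcal N$. Put $\mathcal N'=\mathcal N\setminus\{k\}$ and $d=(d',d_k)$. Let $M_k(d')$ be the determinant of the block matrix in (2) with row and column $n+k$ deleted. It is complex-valued and does not depend on $d_k$.

**Lemma 3.3 (Circular fibers).** If $M_k(d')\ne0$, each of the sets $\{d_k:\pm F(d',d_k)>0\}$ is nonempty and connected.

*Proof.* The function $F$ is real and is affine in each of $d_k$ and $\bar d_k$. Hence

$$F=\beta-2\operatorname{Re}(\bar\nu d_k)-\Delta|d_k|^2,$$

with coefficients that are polynomials in $d'$ and $\bar d'$. Here $\Delta$ is the determinant (2) formed on $\mathcal N'$, and $\Delta(0)\ne0$.

Where $\Delta\ne0$, eliminating $\mathcal N'$ from $L_d$ leaves a map $\xi\mapsto m\xi+(d_k+\nu_0)\bar\xi$ of $\mathbb C$. The Schur complement formula gives $M_k=\Delta m$ and $F=\Delta(|m|^2-|d_k+\nu_0|^2)$. Comparing coefficients yields

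$$|\nu|^2+\Delta\beta=|M_k|^2,$$

and this extends to all $d'$ by continuity.

Let $M_k\ne0$. If $\Delta\ne0$, then $\Delta F=|M_k|^2-|\Delta d_k+\nu|^2$, and the two sets are the inside and outside of a circle. If $\Delta=0$, then $\nu\ne0$, and they are half-planes. ∎

**Proposition 3.4.** If the network is mixed, then for some $k$ the zero set of $M_k$ has real codimension at least two in $\mathbb C^{n-1}$.

*Proof.* *Step 1: an irreducible polynomial.* For a given $k$, set

$$A:=Z[\mathcal N'],\qquad B:=Y[\mathcal N']^{-1}=A-Z[\mathcal N',k]Z[k,\mathcal N']/Z_{kk}.$$

For independent variables $d',e\in\mathbb C^{n-1}$, define

$$\chi(d',e):=\det\big(\mathbf I-\bar B\operatorname{diag}(e)A\operatorname{diag}(d')\big)=\det\big(\mathbf I-H\operatorname{diag}(d',e)\big),\qquad H:=\begin{bmatrix}0&\bar B\\A&0\end{bmatrix}.$$

A Schur complement gives $M_k(d')=\det Y\cdot\det\bar Y[\mathcal N']\cdot\chi(d',\bar d')$.

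The union of the graphs of $A$ and $B$ is connected. Otherwise both matrices are block diagonal for some nontrivial partition $\mathcal N'=\mathcal S\sqcup\mathcal T$. So are their inverses,

$$B^{-1}=Y[\mathcal N'],\qquad A^{-1}=Y[\mathcal N']-Y[\mathcal N',k]Y[k,\mathcal N']/Y_{kk}.$$

Then $Y[\mathcal S,\mathcal T]=0$ and $Y[\mathcal S,k]Y[k,\mathcal T]=0$, which disconnects the graph of $Y$.

Since $A$ and $B$ are symmetric with nonzero diagonals, the directed graph of $H$ is strongly connected. By Lemma A.1, $\chi$ is irreducible.

*Step 2: a nonreal coefficient suffices.* By the Cauchy–Binet formula, the monomials of $\chi$ are $\prod_{i\in\mathcal I}d_i\prod_{l\in\mathcal J}e_l$ with $|\mathcal I|=|\mathcal J|$. Their coefficients are

$$c_{\mathcal I\mathcal J}=(-1)^{|\mathcal I|}\det Z[\mathcal I,\mathcal J]\;\overline{\det Z[\mathcal I\cup k,\mathcal J\cup k]/Z_{kk}}, \tag{3}$$

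where $k$ is listed last. In particular, $c_{\mathcal I\mathcal J}=c_{\mathcal J\mathcal I}$. If $\chi^*$ has the conjugate coefficients, then $\chi^*(d',\bar d')=\overline{\chi(d',\bar d')}$.

Suppose some coefficient is not real. Then $\chi$ and $\chi^*$ are distinct irreducible polynomials with constant term one, so they are coprime. Under the invertible substitution $d'=v+\mathbf jw$, $e=v-\mathbf jw$, the zeros of $M_k$ are their common real zeros. The claim follows from (G2).

*Step 3: a nonreal coefficient exists.* Suppose (3) is real for all $k,\mathcal I,\mathcal J$. A diagonal congruence of $Z$ multiplies (3) by a positive number, so we may normalize $Z_{ii}=1$. Taking $\mathcal I=\mathcal J=\{i\}$ shows that every $Z_{ik}^2$ is real.

Let $(k,i_1,\dots,i_m)$, $m\ge2$, be a chordless cycle in the graph of $Z$. Put

$$a=Z_{i_1i_2}\cdots Z_{i_{m-1}i_m},\qquad a'=Z_{i_1k}Z_{ki_m},\qquad \rho=\det Z[\{i_2,\dots,i_{m-1}\}],$$

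where an empty determinant is one. The principal minor $\rho$ is nonzero. It is real because the submatrix is tridiagonal, with unit diagonal and real squared entries.

Take $\mathcal I=(i_1,\dots,i_{m-1})$ and $\mathcal J=(i_2,\dots,i_m)$. Then $Z[\mathcal I,\mathcal J]$ is triangular with determinant $a$. Only the first entry of $Z[\mathcal I,k]$ and the last entry of $Z[k,\mathcal J]$ are nonzero, so

$$\det Z[\mathcal I\cup k,\mathcal J\cup k]=a\pm a'\rho.$$

Reality of (3) gives $a'/a\in\mathbb R$. Since $a^2$ is real, the cycle product $aa'$ is real. By Lemma 2.4, $Z$ is aligned, a contradiction. ∎

### 3.3 The Dichotomy

**Theorem 3.5 (Two regular components).** The regular set $\mathcal R$ has exactly two connected components if and only if the network is mixed. In that case the components are $\mathcal R_+$ and $\mathcal R_-$, and

$$\mathcal R_{\rm vs}=\{V\in\mathbb C_*^n:\det \mathrm D\sigma(V)>0\}.$$

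*Proof.* Let the network be mixed, and take $k$ from Proposition 3.4. By (G1), the open set $\mathcal B=\{d':M_k(d')\ne0\}$ is connected and dense. The projection

$$\{\pm F>0\}\cap(\mathcal B\times\mathbb C)\longrightarrow\mathcal B$$

is open, and its fibers are nonempty and connected by Lemma 3.3. Its domain is therefore connected, since a splitting into two open sets would project to a splitting of $\mathcal B$. The domain is dense in $\{\pm F>0\}$, so that set is connected too. By Lemma 3.1 and (G1), $\mathcal R_\pm$ are nonempty and connected.

Now let $Y=UY_rU$ be aligned. Then $L_d=UL_d^rU$, where $L^r_d\zeta=Y_r\zeta+D\bar\zeta$ is self-adjoint on $\mathbb R^{2n}$. Its number $\iota(d)$ of negative eigenvalues is locally constant on $\{F\ne0\}$. For real $d$, it splits as $(Y_r+D)\oplus(Y_r-D)$. Hence, for large $T$,

$$\iota(T\mathbf 1_{\mathcal A})=|\mathcal A|+2\,\#\{\text{negative eigenvalues of }Y_r[\mathcal A^c]\}.$$

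If the diagonal of $Y_r$ has both signs, the sets with $|\mathcal A^c|\le1$ give the values $n-1$, $n$ and $n+1$.

Otherwise, replacing $U$ by $\mathbf jU$ if necessary, the diagonal is positive. Then $Y_r[\{1,2\}]$ is positive definite. Indeed, scaling the off-diagonal entries of $Y[\{1,2\}]$ by a factor in $[0,1]$ preserves the definiteness in Assumption 2.1, and so never produces a singular matrix. The choices $\mathcal A^c=\varnothing,\{1\},\{1,2\}$ give the values $n$, $n-1$ and $n-2$.

In both cases $\iota$ takes three values on nonempty open sets. By Lemma 3.1, $\mathcal R$ has at least three components. ∎

In an aligned network, continuation preserves the integer $\iota$. In a mixed network it preserves only the sign of the determinant, however small the departure from alignment.

## 4 Solutions, Exactness, and Stability in Mixed Networks

### 4.1 Multiple Solutions in the Stability Region

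Assumption 2.1 gives a constant $c>0$ with

$$\operatorname{Re}\Big(e^{\mathbf j\phi}\sum_i\sigma_i(V)\Big)\ge c\|V\|^2-\|b\|\,\|V\|. \tag{4}$$

Thus $\sigma:\mathbb C^n\to\mathbb C^n$ is proper and not surjective, so its degree is zero.

**Proposition 4.1.** Let the network be mixed.

1. Some $s\in\mathbb C_*^n$ has at least two solutions in $\mathcal R_{\rm vs}$ and at least two in $\mathcal R_-$.
2. On a feeder, some $s$ with $p,q<0$ has at least $2^{n-1}$ solutions in $\mathcal R_{\rm vs}$.

*Proof.* Apply Lemma 3.2 with $|\mathcal A|=2$. Far along the sequence, $\sigma(V)$ is also attained near $V^0$, by the inverse function theorem. Hence an open set of values has two preimages in $\mathcal R_+=\mathcal R_{\rm vs}$. By Sard's theorem, this set contains a regular value in $\mathbb C_*^n$. All its preimages lie in $\mathcal R$, and they divide equally between $\mathcal R_+$ and $\mathcal R_-$ because the degree is zero. Part 2 is proved in Appendix A.2. ∎

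By Theorem 3.5, a closed loop of injections carries any of these solutions in $\mathcal R_{\rm vs}$ to any other, with a nonsingular Jacobian throughout.

### 4.2 Continuous Solutions and Exact Relaxations

One could instead define the operable solution by highest voltage, by least loss, or as the output of an algorithm. The next theorem applies to all such rules. Let

$$\mathcal P:=\mathbb C_*^n\cap\operatorname{int}\{s:\text{(1) has a solution}\}.$$

**Theorem 4.2 (No continuous solution).** If the network is mixed, there is no continuous map $\psi:\mathcal P\to\mathbb C^n$ such that $\sigma(\psi(s))=\bar s$ for all $s\in\mathcal P$.

*Proof.* Remove the complex hyperplanes $\{I_i=0\}$ from $\mathcal R_\pm$ to obtain $\mathcal R'_\pm$. Both sets are connected, by Theorem 3.5 and (G1). Their union $\mathcal R'$ is open and dense in $\mathbb C^n$. By the inverse function theorem, $\overline{\sigma(V)}\in\mathcal P$ for every $V\in\mathcal R'$.

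Suppose $\psi$ exists. It is continuous and injective, so $\psi(\mathcal P)$ is open by invariance of domain. The set

$$\psi(\mathcal P)\cap\mathcal R'=\big\{V\in\mathcal R':\psi\big(\overline{\sigma(V)}\big)=V\big\}$$

is therefore nonempty, open, and closed in $\mathcal R'$. It contains $\mathcal R'_+$ or $\mathcal R'_-$, and $\sigma$ is injective on it. This contradicts Proposition 4.1(1). ∎

Every rule for selecting a solution must therefore jump, or be undefined, at an injection strictly inside the solvable set.

Consider now the two standard relaxations, with fixed injections and no operating limits. The semidefinite relaxation replaces $(1,V)(1,V)^{\mathsf H}$ by a matrix $W\succeq0$ with $W_{00}=1$. On a feeder, the conic relaxation replaces the DistFlow equation $P_j^2+Q_j^2=u_j\ell_j$ by an inequality. Here $P_j+\mathbf jQ_j$ is the receiving-end power, $\ell_j$ is the squared current, and $u_j>0$. As in [3, 15], a relaxation is *exact* if its minimum is attained and every minimizer is a power flow solution.

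**Corollary 4.3 (No objective is exact everywhere).** Let the network be mixed, and let $f$ be any finite convex function on the space of relaxed variables. For either relaxation, minimizing $f$ fails to be exact at some $s\in\mathcal P$.

*Proof.* Suppose it is exact on $\mathcal P$. The minimizer is then unique, because the midpoint of two distinct power flow solutions is not one. This is clear for rank-one matrices with $W_{00}=1$. In the conic case, a tight midpoint forces the two values of $(P_j+\mathbf jQ_j)/u_j$ to agree for every $j$, and these values determine $V$ through $1/t_j=1+z_j(P_j-\mathbf jQ_j)/u_j$.

Let $\psi(s)$ be the minimizing state. The optimal value is convex in $s$ and finite on the open set $\mathcal P$, so it is continuous there. If $s^m\to s$ in $\mathcal P$, then $\psi(s^m)$ is bounded by (4). Each limit point solves (1) and attains the optimal value at $s$, so it equals $\psi(s)$. Thus $\psi$ is continuous, contradicting Theorem 4.2. ∎

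The exactness conditions of [3, 15] restrict the injections or the flows. Corollary 4.3 shows that some restriction is necessary on every mixed network, whatever convex objective is used.

### 4.3 Dynamic Instability

We use the admittance recovery model of [8], with one time constant $\tau_i>0$ per bus. Each load is an admittance $\eta_i$ that adjusts toward its scheduled power:

$$\tau_i\dot\eta_i=-\bar s_i-\eta_i|V_i|^2,\qquad V=(Y+\operatorname{diag}\eta)^{-1}b. \tag{5}$$

Its equilibria are power flow solutions, with $\eta_i=-I_i/V_i$.

**Proposition 4.4.** Let the network be mixed, and let $m\le n$ be even. Then $\mathcal R_{\rm vs}$ contains a state at which the linearization of (5) has exactly $m$ eigenvalues with positive real part, for every choice of time constants. Moreover, for every such choice, there is a path in $\mathcal R_{\rm vs}$ from $V^0$ along which linear stability is first lost at a pair of nonzero imaginary eigenvalues.

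The proof is in Appendix A.3. It shows that the stability of an equilibrium with $\eta\in\mathbb C_*^n$ is decided by the real matrix

$$\operatorname{diag}(|V_i|^2/\tau_i)\,(\Gamma-\mathbf I),\qquad \Gamma:=2\operatorname{Re}\big(\operatorname{diag}(V)^{-1}K\operatorname{diag}(V)\big), \tag{6}$$

where $K:=(Y+\operatorname{diag}\eta)^{-1}\operatorname{diag}\eta$.

The paths supplied by Theorem 3.5 need not respect operating limits. The next example shows that mixed ratios can also remove a singular boundary under proportional loading at nearly nominal voltage.

**Example 4.5 (A balanced three-phase load).** Feed one three-phase bus from the balanced source $E=(1,\omega^2,\omega)$, where $\omega=e^{2\pi\mathbf j/3}$. Let the zero- and positive-sequence impedances be $z_0$ and $z_+$, so that

$$Z=z_+\mathbf I+\tfrac13(z_0-z_+)\mathbf 1\mathbf 1^\top.$$

A balanced load at unity power factor has $\eta_i=g\ge0$ and $V=E/(1+z_+g)$. The matrix $\operatorname{diag}(E)$ permutes the Fourier eigenvectors of $Z$ cyclically, so (2) gives

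$$F/F(0)=\big(1-|z_+|^2g^2\big)\,\big|1-z_0\bar z_+g^2\big|^2.$$

The first factor vanishes at the nose. If $z_0/z_+$ is real and greater than one, the second factor vanishes earlier. If $z_0/z_+$ is not real, it never vanishes.

The instability remains. With $\mu_0=z_0g/(1+z_0g)$ and $\mu_+=z_+g/(1+z_+g)$, the matrix $\Gamma$ has eigenvalues $2\operatorname{Re}\mu_+$, $\mu_0+\bar\mu_+$ and $\bar\mu_0+\mu_+$. Take equal time constants, $z_0=1$ and $z_+=\varepsilon(1+\mathbf j)$, and raise $g$ from $0$ to $2/\sqrt\varepsilon$. For small $\varepsilon$, the Jacobian stays nonsingular and every phasor stays within $O(\sqrt\varepsilon)$ of its no-load value. The endpoint is unstable, since

$$\operatorname{Re}(\mu_0+\bar\mu_+)-1=\tfrac32\sqrt\varepsilon+O(\varepsilon)>0.$$

## 5 Subtree Voltage Stability on Radial Feeders

Section 4 shows that $\mathcal R_{\rm vs}$ is too large on a mixed feeder. We now give an exact description of $\mathcal R_{\rm svs}$, with no assumption on ratios or flow directions.

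### 5.1 A Projective Recursion

For each line $j$ and $w\in\mathbb C$, define

$$\delta_j(w):=2\operatorname{Re}\big((1-z_jw)t_j\big)-1,\qquad \Phi_j(w):=y_j\left(\frac{|t_j|^2\,\overline{(1-z_jw)}}{\delta_j(w)}-1\right).$$

On $\mathbb C\cong\mathbb R^2$, the function $\delta_j$ is affine, and $\Phi_j$ is an invertible projective map with denominator $\delta_j$. Note that

$$\Phi_j(0)=y_j\,\frac{|1-t_j|^2}{2\operatorname{Re}t_j-1}. \tag{7}$$

For a subtree $\kappa$ and $j\in\mathcal N_\kappa$, define from the leaves upward

$$w_j^\kappa:=\sum_{c\in\mathcal N_\kappa:\ \pi(c)=j}\Phi_c(w_c^\kappa),\qquad\delta_j^\kappa:=\delta_j(w_j^\kappa).$$

We call $\delta_j^\kappa$ the *pivots* of $\kappa$.

**Lemma 5.1.** If $\delta_j^\kappa\ne0$ for every $j\in\mathcal N_\kappa$ with $\pi(j)\ne s_\kappa$, then

$$F_\kappa=\prod_{j\in\mathcal N_\kappa}|y_j/t_j|^2\,\delta_j^\kappa. \tag{8}$$

If all pivots are nonzero, the response of $\kappa$ to its root voltage at fixed injections satisfies

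$$\frac{\partial\log u_{\pi(j)}}{\partial u_{s_\kappa}}=\delta_j^\kappa\,\frac{\partial\log u_j}{\partial u_{s_\kappa}}. \tag{9}$$

*Proof.* Eliminate the linearized fixed-injection equations of $\kappa$ from the leaves upward. The equation at $j$ becomes $\Pi_j\xi_j=y_j\xi_{\pi(j)}$, where $\Pi_j\xi=m_j\xi+m_j'\bar\xi$.

Rotating all phasors, including the root, changes no injection. Hence $\xi=\mathbf jV$ solves these equations, which gives

$$m_j'\bar V_j=m_jV_j-y_jV_{\pi(j)}. \tag{10}$$

It follows that

$$\det\Pi_j=|m_j|^2-|m_j-y_j/t_j|^2=|y_j/t_j|^2\big(2\operatorname{Re}(z_jm_jt_j)-1\big).$$

The complex-linear part of $\Pi_c^{-1}$ is $\bar m_c/\det\Pi_c$. Summing over the children of $j$ in $\kappa$, we obtain by induction

$$m_j=y_j+\sum_c\big(y_c-y_c^2\,\bar m_c/\det\Pi_c\big)=y_j-w_j^\kappa.$$

Thus $\det\Pi_j=|y_j/t_j|^2\delta_j^\kappa$, which proves (8).

If $\xi_j/V_j=\alpha+\mathbf j\beta$ with $\alpha,\beta$ real, then (10) gives $\xi_{\pi(j)}/V_{\pi(j)}=\alpha(2z_jm_jt_j-1)+\mathbf j\beta$. Taking real parts proves (9). ∎

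### 5.2 An Exact Certificate

The *polygon test* runs through $j=n,\dots,1$. It forms the Minkowski sum

$$\mathcal K_j:=\sum_{c:\ \pi(c)=j}\operatorname{conv}\big(\{0\}\cup\Phi_c(\mathcal K_c)\big), \tag{11}$$

with $\mathcal K_j=\{0\}$ at a leaf. It stops and fails if $\delta_j\le0$ at a vertex of $\mathcal K_j$.

**Theorem 5.2 (Characterization of $\mathcal R_{\rm svs}$).** For a feeder and $V\in\mathbb C_*^n$, the following are equivalent:

- (a) $V\in\mathcal R_{\rm svs}$;
- (b) $F_\kappa>0$ for every subtree $\kappa$;
- (c) every subtree $\kappa$ is regular and, at fixed injections, has $\partial u_j/\partial u_{s_\kappa}>0$ for all $j\in\mathcal N_\kappa$;
- (d) the polygon test succeeds.

The test takes $O(n^2)$ arithmetic operations and comparisons. The region $\mathcal R_{\rm svs}$ is contractible.

*Proof.* *(b) ⇔ (c).* Line $j$, together with the part of $\kappa$ below it, is a subtree with the same pivots. By induction on (8), all subtrees are regular exactly when all pivots are nonzero, and (b) holds exactly when all pivots are positive. By (9), the latter is equivalent to (c).

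*(b) ⇔ (d).* Suppose the test has succeeded at all strict descendants of $j$. We claim that

$$\mathcal K_j=\operatorname{conv}\{w_j^\kappa: j\in\mathcal N_\kappa\}.$$

Each child of $j$ is either omitted from $\kappa$ or retained with any connected part below it, and these choices are independent. Convex hulls commute with Minkowski sums. They also commute with a projective map whose denominator is positive on the hull [16, §2.3.3]. The claim follows by induction. Since $\delta_j$ is affine, the test succeeds at $j$ exactly when every $\delta_j^\kappa$ is positive.

*(a) ⇒ (b).* Every $F_\kappa$ is positive at $V^0$ and does not vanish on the connected set $\mathcal R_{\rm svs}$.

*(d) ⇒ (a).* Use $(t_1,\dots,t_n)$ as coordinates. For $j=n,\dots,1$ in turn, replace $t_j$ by $1+\theta(t_j-1)$ and lower $\theta$ from $1$ to $0$.

During stage $j$, every strict descendant $c$ of $j$ has $t_c=1$, so $\mathcal K_j=\{0\}$ by (7). The test at $j$ reads $\operatorname{Re}t_j>1/2$, which is preserved. With $\rho=1-\operatorname{Re}t_j<1/2$, formula (7) becomes

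$$\Phi_j(0)=y_j|1-t_j|^2\,\frac{\theta^2}{1-2\rho\theta}.$$

The last factor is increasing in $\theta\in[0,1]$, so the segment $\operatorname{conv}\{0,\Phi_j(0)\}$ shrinks as $\theta$ falls. The maps $\delta_i,\Phi_i$ for $i\ne j$ do not change. By (11), the polygons of the ancestors of $j$ shrink and the others stay fixed. The test therefore succeeds along the entire path, which ends at $V^0$. This proves (a). The path depends continuously on $V$, so it also contracts $\mathcal R_{\rm svs}$.

*Complexity.* Count a segment as having two edges and a point as having none. Applying $\Phi_c$ preserves the number of edges, and adjoining the origin adds at most two. A Minkowski sum of two convex polygons has at most as many edges as the two together. Hence every $\mathcal K_j$ has at most $2n$ edges. There are $O(n)$ such operations, and each takes linear time on cyclically ordered vertex lists. ∎

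The path in Definition 2.6 is thus unnecessary. Part (c) complements the monotonicity results of [3], which give $\partial u_j/\partial u_{s_\kappa}\ge1$ under additional sign conditions. Positivity needs no such condition, and it characterizes the region.

### 5.3 Comparison of the Two Regions

**Theorem 5.3.** If all lines of a feeder have the same R/X ratio, then $\mathcal R_{\rm svs}=\mathcal R_{\rm vs}$. Otherwise, $\mathcal R_{\rm svs}\subsetneq\mathcal R_{\rm vs}=\mathcal R_+$.

*Proof.* Let the ratio be uniform. A common rotation of the impedances changes neither region, so assume $y_j>0$. Then $L_d$ is self-adjoint. It is positive definite at $V^0$, and hence throughout $\mathcal R_{\rm vs}$.

Fix $V\in\mathcal R_{\rm vs}$, and let $w_j$ denote $w_j^\kappa$ for the full feeder. The Schur complements $\Pi_j$ are positive definite. Therefore $1-z_jw_j=z_jm_j>0$ and $\delta_j(w_j)>0$, which imply $\operatorname{Re}t_j>0$. On the real half-line $w\le w_j$, the function $\delta_j$ is then positive and decreasing, and $\Phi_j'(w)=|t_j|^2/\delta_j(w)^2>0$. By (7), $\Phi_j(0)\ge0$ whenever $w_j\geq 0$. Induction from the leaves gives $0\le w_j^\kappa\le w_j$ for every $\kappa$. All pivots are positive, so $V\in\mathcal R_{\rm svs}$.

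If the ratio is not uniform, then $\mathcal R_{\rm vs}=\mathcal R_+$ by Lemma 2.5 and Theorem 3.5. By Lemma 3.2 with $\mathcal A=\{1,2\}$, this set contains states with $|t_1|<1/2$. Such states violate (b) on the single line into bus $1$. ∎

**Example 5.4 (Forward flows at the endpoint).** Take the chain $0$–$1$–$2$ with $z_1=1+2\mathbf j$ and $z_2=2+\mathbf j$, at the state $(V_0,V_1,V_2)=(1,\tfrac14,\tfrac1{16})$. The loads are $\tfrac3{320}(2+7\mathbf j)$ and $\tfrac3{1280}(2+\mathbf j)$, so all active and reactive flows point away from the slack bus.

The pivots of the full feeder are $-\tfrac12$ at bus $2$ and $-\tfrac1{20}$ at bus $1$. Thus $F>0$, and $V\in\mathcal R_{\rm vs}$ by Theorem 5.3. However, the second diagonal entry of the reduced Jacobian in [2, 3] is at most

$$u_2-|z_2|^2\ell_2=-\tfrac1{32}.$$

That matrix is not an $M$-matrix. The assertion in the proof of [2, Thm. 2] therefore fails if nonnegative flows are assumed only at the operating point. The second inclusion in [3, Cor. 3.12] is strict on this feeder.

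**Example 5.5 (Unit voltage magnitudes along the path).** Let buses $2$ and $3$ be children of bus $1$, with $z_1=\mathbf j$, $z_2=\sqrt3\,\mathbf j$ and $z_3=1$. Keep $V_0=1$ and all $|t_j|=1$. First rotate $t_1$ from $1$ to $e^{\mathbf j\pi/6}$ with $t_2=t_3=1$, which keeps $F>0$.

Now write $a_j=2\operatorname{Re}t_j-1$ for $j=2,3$. By (7), (8) and continuity, $F$ is a positive multiple of

$$(\sqrt3-1)\,a_2a_3+a_2-a_3.$$

For $0<\varepsilon\le1$, this is positive along the polygonal path

$$(a_2,a_3):\quad(1,1)\to(1,1-\varepsilon)\to(-\varepsilon,-2\varepsilon).$$

Both laterals end on the lower halves of their nose curves. The Jacobian is never singular, and every voltage magnitude equals one throughout.

## 6 Conclusion

In a mixed network, continuation from no load reaches every state with positive Jacobian determinant (Theorem 3.5). The classical stability region therefore guarantees neither uniqueness nor dynamic stability. No rule selects a solution continuously over all solvable injections (Theorem 4.2), and no convex objective makes the standard relaxations exact at all of them (Corollary 4.3). On feeders, the subtree region is strictly smaller exactly when the ratios differ, and it admits an exact quadratic-time test (Theorems 5.2 and 5.3).

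Three limitations remain. The proofs use constant-power buses and do not cover voltage-controlled generators. Theorem 4.2 does not bound the loading at which a discontinuity must first occur. Finally, we do not claim that $\mathcal R_{\rm svs}$ is a domain of uniqueness or of dynamic stability on mixed feeders.

## Appendix A. Proofs

### A.1 Irreducibility of the Determinant

The following fact goes back to Frobenius; see [17]. We include a proof.

**Lemma A.1.** Let $H$ be a complex matrix of order at least two whose directed graph is strongly connected. Then $\det(\mathbf I-HX)$ is irreducible in the entries of $X=\operatorname{diag}(x)$.

*Proof.* The polynomial is affine in each variable. A nontrivial factorization would therefore split the variables into two nonempty classes, one for each factor. No monomial of the formal series

$$\log\det(\mathbf I-HX)=-\sum_{m\ge1}\operatorname{tr}\big((HX)^m\big)/m$$

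could then involve both classes.

By strong connectivity, some directed cycle meets both classes. Choose a shortest one, $C$, and divide it into maximal runs within one class. A chord closes a shorter cycle, which must stay in one class. Every chord therefore points backward within a run.

A Hamiltonian cycle on the vertices of $C$ must enter each run at its first vertex, leave at its last, and advance one step at a time. It is thus $C$ itself. The coefficient of $\prod_{i\in C}x_i$ in the series is minus the product of the entries along $C$, which is nonzero. This is a contradiction. ∎

### A.2 Proof of Proposition 4.1(2)

We use the classical indexing of solutions by open and short circuits [18]. Call an admittance *admissible* if its real part is nonnegative and its imaginary part is nonpositive. We prove by induction on $n\ge0$ the following claim. For every finite family of admissible shunt vectors $h$, there is one $s$ with $p,q<0$ at which each network $Y+\operatorname{diag}(h)$ has $2^n$ distinct regular solutions. For $n=0$, the empty state is the one solution.

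Bus $n$ is a leaf. Set $s_n=0$, so that its equation $\bar V_nI_n=0$ has two branches.

- If $I_n=0$, then $V_n=y_nV_{\pi(n)}/(y_n+h_n)\ne0$. The parent sees the extra shunt $y_nh_n/(y_n+h_n)$. The derivative of the equation in $V_n$ is $\xi\mapsto\bar V_n(y_n+h_n)\xi$, which has positive determinant.
- If $V_n=0$, then $I_n=-y_nV_{\pi(n)}\ne0$. The parent sees the extra shunt $y_n$. The derivative is $\xi\mapsto I_n\bar\xi$, which has negative determinant.

Both extra shunts are admissible. Apply the induction hypothesis to the resulting doubled family on the feeder without bus $n$. On each branch, eliminating $V_n$ leaves the Jacobian of that smaller feeder. For each $h$, we obtain $2^n$ nondegenerate solutions. They persist for small $s_n$ with $p_n,q_n<0$, and then $V_n\ne0$.

The first branch preserves the sign of the determinant and the second reverses it. For $n\ge1$, half of the solutions therefore have each sign. Taking $h=0$ and applying Theorem 3.5 completes the proof. ∎

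### A.3 Proof of Proposition 4.4

Write a variation of $\eta_i$ as $\eta_i\zeta_i$. The corresponding voltage variation is $-K\operatorname{diag}(V)\zeta$, and (5) linearizes to

$$\tau_i\dot\zeta_i=|V_i|^2\Big(2\operatorname{Re}\big[\operatorname{diag}(V)^{-1}K\operatorname{diag}(V)\zeta\big]_i-\zeta_i\Big).$$

The imaginary parts decay independently. The remaining eigenvalues are those of (6).

Take the sequence from Lemma 3.2 with $|\mathcal A|=m$. It lies in $\mathcal R_{\rm vs}$ by Theorem 3.5. Since $|\eta_i|=|d_i|$, the matrix $(Y+\operatorname{diag}\eta)^{-1}$ tends to $0\oplus Y[\mathcal A^c]^{-1}$. With $\mathcal A$ listed first,

$$K=\mathbf I-(Y+\operatorname{diag}\eta)^{-1}Y\ \longrightarrow\ \begin{bmatrix}\mathbf I&0\\-Y[\mathcal A^c]^{-1}Y[\mathcal A^c,\mathcal A]&0\end{bmatrix}.$$

Conjugate $\Gamma-\mathbf I$ by $\operatorname{diag}(\gamma_i|V_i|)$, where $\gamma_i=1$ on $\mathcal A$ and $\gamma_i$ is a sufficiently small positive constant elsewhere. The off-diagonal entries then have modulus at most $2|K_{il}|\gamma_i/\gamma_l$. The diagonal tends to $+1$ on $\mathcal A$ and to $-1$ elsewhere. Far along the sequence, the matrix is strictly diagonally dominant by rows. Positive row scaling preserves this property. By Gershgorin's theorem, (6) has exactly $m$ eigenvalues with positive real part, for all time constants.

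For the last assertion, note that $\det(Y+\operatorname{diag}\eta(V))$ is a holomorphic rational function of $V$ that is nonzero at $V^0$. Its zero set has real codimension at least two. By (G1), some path in $\mathcal R_{\rm vs}$ avoids this set and joins $V^0$ to the unstable state obtained for $m=2$.

The right-hand side of (5) is $\sigma(V(\eta))-\bar s$. Along the path, its linearization is continuous and is a product of invertible maps. At $V^0$, the eigenvalues are $-|V_i^0|^2/\tau_i<0$. At the first point where linear stability is lost, there is therefore a pair of nonzero imaginary eigenvalues. ∎
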